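# Forward Differences Suffice for Black-Box Non-Smooth Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The random forward difference is the simplest gradient estimator of zeroth-order optimization. At a kink of a Lipschitz function on $\mathbb R^d$ its second moment can be of order $d^2$. For this reason, the known methods with complexity $O(d/\varepsilon^2)$ for non-smooth problems modify the estimator. We show that the iterates of the unmodified method avoid such kinks often enough to give the same complexity. For deterministic convex problems and smoothing radius $\gamma\lesssim\varepsilon$, the forward-difference method with the best constant step has worst-case complexity $\Theta(d/\varepsilon^2+d^2\gamma^2/\varepsilon^4)$. A second argument, which does not use convexity, gives the rate $\sqrt{(d\ln d)/T}$ for stochastic, online and saddle-point problems.

## 1 Problem Formulation

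We study the problem
$$\min_{x\in Q\subseteq\mathbb R^d}f(x),\qquad d\ge2,\tag{1}$$
when only values of $f$ are available. All norms are Euclidean, $Q_\rho$ is the closed $\rho$-neighbourhood of $Q$, and $c,C$ denote positive absolute constants. The assumptions are as follows.

- The set $Q$ is closed and convex, and (1) has a solution $x_*$ within distance $R$ of the starting point $x^0\in Q$.
- The function $f$ is convex and $M$-Lipschitz on $\mathbb R^d$. If it is given only on a convex set $X\supseteq Q$ containing the queries, the analysis applies to its extension $\inf_{y\in X}\{f(y)+M\|x-y\|\}$.

Let $e$ be uniform on the unit sphere and $u$ uniform in the unit ball. The gradient of $f_\gamma(x)=\mathbb E f(x+\gamma u)$ has two standard unbiased estimators:
$$g_{\rm c}(x,e)=d\,\frac{f(x+\gamma e)-f(x-\gamma e)}{2\gamma}\,e,\qquad g(x,e)=d\,\frac{f(x+\gamma e)-f(x)}{\gamma}\,e.\tag{2}$$

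The central difference $g_{\rm c}$ has second moment $O(dM^2)$ and gives accuracy $\varepsilon$ in $O(dM^2R^2/\varepsilon^2)$ oracle calls [10]. For the forward difference $g$, the best guarantee we know of is $O(d^2M^2R^2/\varepsilon^2)$ [8]. The moment bound behind it is attained: for $f=M\|\cdot\|$ we have $\|g(0,e)\|=dM$ for every $\gamma$ [10].

Gasnikov et al. [5] accordingly build their smoothing scheme on $g_{\rm c}$. Their experiments also run $g$, and the two estimators behave much alike until rounding errors appear. This suggests a question: *does the forward-difference method really lose a factor $d$, or does only its analysis?*

The answer depends on the radius. For $\gamma\lesssim\varepsilon/M$, the method of Section 2 with the best constant step needs
$$\Theta\left(\frac{dM^2R^2}{\varepsilon^2}\left(1+\frac{dM^2\gamma^2}{\varepsilon^2}\right)\right)\tag{3}$$
oracle calls in the worst case. For radii of the usual order $\varepsilon/M$, the factor $d$ is indeed lost. For $\gamma\lesssim\varepsilon/(M\sqrt d)$, nothing is lost, and this threshold is sharp.

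The main text states the results, and the Appendix contains the proofs of the theorems.

## 2 Forward Scheme

For a step size $\eta>0$, define the length
$$r=\gamma+\eta dM+(\eta d^2M\gamma^2)^{1/3}.\tag{4}$$

Our starting observation is that a large second moment has a visible effect. Near a kink, the step $-\eta g$ is mostly isotropic noise, and isotropic noise at a kink increases a convex function. The second moment can therefore be bounded by an increment that telescopes.

**Theorem 2.1 (second moment of $g$).** *For all $x\in\mathbb R^d$ and $\eta,\gamma>0$,*
$$\eta^2\,\mathbb E\|g(x,e)\|^2\le\frac{16r}{M}\Big(\mathbb E f_\gamma\big(x-\eta g(x,e)\big)-f_\gamma(x)\Big)+82\,\eta Mr.$$

The proof is in Appendix A.2.

With independent directions $e^0,e^1,\dots$, the *Forward scheme* is
$$x^{k+1}=\operatorname{proj}_{Q_{8r}}\big(x^k-\eta g(x^k,e^k)\big),\qquad \hat x=\operatorname{proj}_Q\Big(\frac1T\sum_{k=0}^{T-1}x^k\Big).\tag{5}$$
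It makes $2T$ oracle calls, all in $Q_{9r}$. For $Q=\mathbb R^d$ it is the classical random search with averaging. With constraints, the iterates are projected onto a slightly enlarged set.

**Theorem 2.2 (upper bound).** *For all $\eta,\gamma>0$ and $T\ge1$,*
$$\mathbb E f(\hat x)-f(x_*)\le\frac{(R+8r)^2}{2\eta T}+50Mr.$$

The proof is in Appendix A.3.

Every term of (4) is needed, and so is the enlargement of $Q$.

**Theorem 2.3 (lower bounds).** *There are absolute constants $c,d_0>0$ such that the following holds for all $d\ge d_0$, $T\ge1$, $\eta>0$ and $0<\gamma\le R$.*

*(a) For some problem (1) with $Q=\mathbb R^d$, the Forward scheme satisfies*
$$\mathbb E f(\hat x)-f(x_*)\ge c\min\Big\{MR,\ \frac{R^2}{\eta T}+Mr\Big\}.$$

*(b) If $Q_{8r}$ is replaced by $Q$ in (5), then for some problem (1) the same inequality holds with $\gamma+\eta d^2M$ in place of $r$.*

The proof is in Appendix A.4.

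We can now derive (3). Let $\varepsilon\le cMR$, put $s=\varepsilon/(300M)$, and let $\gamma\le s$. The choice
$$\eta=\frac1M\min\Big\{\frac sd,\ \frac{s^3}{d^2\gamma^2}\Big\}$$
gives $r\le3s$. By Theorem 2.2, $T=\lceil2R^2/(\eta\varepsilon)\rceil$ iterations suffice, and this number has the order (3). The queries stay in $Q_{\varepsilon/(2M)}$, the neighbourhood assumed in [5].

Conversely, let $d\ge d_0$. By Theorem 2.3(a), accuracy $\varepsilon$ on all problems forces $R^2/(\eta T)\le C\varepsilon$ and $Mr\le C\varepsilon$. Eliminating $\eta$ gives the lower bound in (3). In the same way, part (b) shows that projecting onto $Q$ itself costs $\Omega(d^2M^2R^2/\varepsilon^2)$ calls, however small $\gamma$ is.

The increment in Theorem 2.1 telescopes only if the same convex function is used at every step. The next theorem allows the function to change and to be non-convex, at the price of a logarithm and a smaller radius.

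**Theorem 2.4 (sequences of Lipschitz functions).** *Let $f_0,\dots,f_{T-1}$ be $M$-Lipschitz functions on $\mathbb R^d$, chosen independently of the directions. Let $J$ be a fixed orthogonal matrix, and let*
$$x^{k+1}=x^k-\eta Jg^k,\qquad g^k=d\,\frac{f_k(x^k+\gamma e^k)-f_k(x^k)}{\gamma}\,e^k.\tag{6}$$
*If $0<\gamma\le\eta M$, then*
$$\sum_{k<T}\mathbb E\|g^k\|^2\le d^2M^2+C\,dM^2\,T\ln\frac{2d\eta M}{\gamma}.$$

The proof is in Appendix A.5.

We close the section with the nearest earlier work. Nesterov and Spokoiny [8] prove the $d^2$ bound for Gaussian forward differences. Their second-moment bounds that are linear in $d$ concern smooth functions, or exact directional derivatives at points of differentiability. Duchi et al. [2] reach $(d\ln d)/\varepsilon^2$ by adding a second, larger random perturbation to both query points; see also [1]. Shamir [10] obtains $d/\varepsilon^2$ by passing to $g_{\rm c}$. These analyses bound the second moment uniformly in $x$. We bound it along the trajectory, where the earlier steps do the job of the second perturbation.

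The order $d/\varepsilon^2$ is optimal for stochastic two-point feedback [2]. For exact values on a ball, it is optimal up to a logarithm when $d\ge M^2R^2/\varepsilon^2$ [11].

Three ideas in the proofs are borrowed. The use of concentration on the sphere follows [10]. Measuring the time spent near kinks by the growth of a convex function is a discrete analogue of Tanaka's formula. The net argument for Theorem 2.4 follows Milman's proof of Dvoretzky's theorem [7] and uses a midpoint argument of Schechtman [9].

## 3 Applications Of the Forward Scheme

In this section $T\ge d$ and $\eta=R/(M\sqrt{dT\ln d})$. Constraints are handled by a penalty, so the queries may leave $Q$. We write $\Sigma=\sum_{k<T}\mathbb E\|g^k\|^2$.

### 3.1 Online And Stochastic Optimization

Let $f_0,\dots,f_{T-1}$ be convex, $M$-Lipschitz and fixed in advance. Apply (6), with $J=I$ and $\gamma=2\eta M$, to the $2M$-Lipschitz functions $F_k=f_k+M\operatorname{dist}(\cdot,Q)$. Theorem 2.4 gives $\Sigma=O(dM^2T\ln d)$.

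Put $y^k=\operatorname{proj}_Q x^k$, so that $f_k(y^k)\le F_k(x^k)$. Fix $x\in Q$ with $\|x-x^0\|\le R$. Expanding $\|x^{k+1}-x\|^2$ and summing gives
$$\mathbb E\sum_{k<T}\big(f_k(y^k)-f_k(x)\big)\le\frac{R^2}{2\eta}+\frac{\eta\Sigma}2+2M\gamma T=O\big(MR\sqrt{dT\ln d}\big).$$

Now let $f(x)=\mathbb E_\xi f(x,\xi)$, where each $f(\cdot,\xi)$ is convex and $M$-Lipschitz. This includes finite sums. Take $f_k=f(\cdot,\xi^k)$ with independent samples, and apply the regret bound conditionally on the samples. Since $y^k$ is independent of $\xi^k$, the average of the $y^k$ has expected error $O(MR\sqrt{(d\ln d)/T})$. This is the rate of double smoothing [2], obtained with one perturbation.

### 3.2 Saddle-point Problems

Let $f(x,y)$ be convex-concave and $M$-Lipschitz in $z=(x,y)\in\mathbb R^d$. Let $Q=Q_x\times Q_y$ be closed, convex and contained in the ball of radius $R$ around $z^0$. Apply (6), with $J=\operatorname{diag}(I,-I)$ and $\gamma=3\eta M$, to the $3M$-Lipschitz function
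$$F(x,y)=f(x,y)+M\operatorname{dist}(x,Q_x)-M\operatorname{dist}(y,Q_y).$$
Let $(\bar x,\bar y)$ be the average iterate and $(\hat x,\hat y)$ its projection onto $Q$. For every $z=(x,y)\in Q$,
$$f(\hat x,y)-f(x,\hat y)\le F(\bar x,y)-F(x,\bar y)\le\frac1T\sum_{k<T}\langle J\nabla F_\gamma(z^k),z^k-z\rangle+6M\gamma.$$

Write $J\nabla F_\gamma(z^k)=Jg^k+\zeta^k$, where the $\zeta^k$ are martingale differences. Then $\mathbb E\langle\zeta^k,z^k-z^0\rangle=0$ and $\mathbb E\|\sum_k\zeta^k\|\le\sqrt\Sigma$. Hence the expected duality gap is at most
$$\frac1T\Big(\frac{R^2}{2\eta}+\frac{\eta\Sigma}2+R\sqrt\Sigma\Big)+6M\gamma=O\Big(MR\sqrt{\frac{d\ln d}{T}}\Big).$$

## 4 Discussion

### 4.1 Gaussian Directions

Theorems 2.1 and 2.2 hold, with other absolute constants, for $e\sim\mathcal N(0,I/d)$ (Appendix A.6). Then $g$ is the estimator of [8] with parameter $\mu=\gamma/\sqrt d$. So the unconstrained random search of [8] needs only $O(dM^2R^2/\varepsilon^2)$ calls when $\mu\le c\varepsilon/(dM)$ and $\eta=c\varepsilon/(dM^2)$.

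### 4.2 What the Central Difference Still Gains

The smaller radius affects robustness. Suppose that function values have errors of size at most $\Delta$, and that $Q$ has diameter $D\ge\varepsilon/M$. Appendix A.6 keeps the $O(dM^2R^2/\varepsilon^2)$ bound for $\Delta\lesssim\varepsilon^2/(dMD)$. The central difference allows the larger level $\varepsilon^2/(\sqrt d\,MD)$ [3, 5]. We do not claim that our level is sharp.

The bound for $g_{\rm c}$ also holds at every point, so it can be inserted into any stochastic first-order method. Our bounds depend on the dynamics. For example, Theorem 2.4 fails against an adversary who sees the iterate, since $f_k=M\|\cdot-x^k\|$ gives $\|g^k\|=dM$ at every step.

## Conclusion

The plain forward difference matches the oracle complexity of the central difference on non-smooth convex problems once its radius is reduced by a factor $\sqrt d$. Formula (3) gives the cost of every intermediate radius. Our lower bounds concern constant steps and uniform averaging. It remains open whether the logarithm in Theorem 2.4 can be removed, and what the analogue of (3) is for the batched accelerated scheme of [5].

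## A Appendix

### A.1 Auxiliary Facts

For $M$-Lipschitz $f$, the function $f_\gamma$ is differentiable and $M$-Lipschitz, $|f_\gamma-f|\le\gamma M$, and $\mathbb E g(x,e)=\nabla f_\gamma(x)$ [4, 5]. If $f$ is convex, then so is $f_\gamma$, and $f_\gamma\ge f$. In that case
$$\langle\nabla f_\gamma(x),x-y\rangle\ge f(x)-f(y)-\gamma M.\tag{7}$$

For an $L$-Lipschitz function $\psi$ on the sphere, the Poincaré and Lévy inequalities [6] give
$$\operatorname{Var}\psi(e)\le\frac{L^2}{d-1}\le\frac{2L^2}d,\qquad \mathbb P\big(|\psi(e)-\mathbb E\psi|>Ls\big)\le2\exp(-cds^2).\tag{8}$$

Multiplying $f$ and dividing $\eta$ by the same number changes neither the iterates nor $r$. We may therefore normalize $M$ in each proof. We write
$$a=\eta d,\qquad \varphi(e)=\frac{f(x+\gamma e)-f(x)}\gamma,\qquad \theta(x)=\mathbb E\varphi(e).$$
Thus $\eta g=a\varphi(e)e$, the function $\varphi$ is $M$-Lipschitz, and $\theta\ge0$ when $f$ is convex.

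### A.2 Proof Of Theorem 2.1

Let $M=1$.

**Step 1: curvature.** We show that
$$\mathbb E f_\gamma(x+te)-f_\gamma(x)\ge\frac{t^2\theta(x)}{4\gamma}\qquad\text{for }0<t\le\gamma/2.\tag{9}$$
Both sides are continuous under uniform convergence of $f$, so by mollification we may assume that $f$ is smooth. For smooth $\psi$, the divergence theorem gives
$$\frac{\partial}{\partial s}\mathbb E\psi(y+se)=\frac sd\,\mathbb E\operatorname{tr}\nabla^2\psi(y+su).\tag{10}$$

The function $m_y(s)=\mathbb E f(y+se)-f(y)$ is convex and even, and $m_y(0)=0$. Taking $\psi=f$ and $s=\gamma$ in (10), we get
$$\operatorname{tr}\nabla^2f_\gamma(y)=\frac d\gamma\, m_y'(\gamma)\ge\frac d{\gamma^2}\,m_y(\gamma)=\frac d\gamma\,\theta(y).$$
For $0\le s\le\gamma/2$, Jensen's inequality in $u$ and the convexity of $m_x$ give
$$\gamma\,\mathbb E\theta(x+su)=\mathbb E f(x+su+\gamma e)-\mathbb E f(x+su)\ge m_x(\gamma)-m_x(s)\ge\tfrac12\gamma\theta(x).$$
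Now (10) with $\psi=f_\gamma$ yields $\frac{\partial}{\partial s}\mathbb E f_\gamma(x+se)\ge s\theta(x)/(2\gamma)$. Integration proves (9).

**Step 2: the effect of one step.** Write $\theta=\theta(x)$ and
$$\delta=\mathbb E f_\gamma(x-\eta g)-f_\gamma(x),\qquad G=a\theta^2\min\{1,a\theta/\gamma\}.$$
We claim that
$$\delta\ge G/16-5\eta.\tag{11}$$

Put $B(\tau,e)=f_\gamma(x-\tau e)-f_\gamma(x)+\tau\langle\nabla f_\gamma(x),e\rangle$. This function is non-negative, convex in $\tau$ and zero at $\tau=0$. Since $g$ is unbiased,
$$\delta=\mathbb E B(a\varphi(e),e)-\eta\|\nabla f_\gamma(x)\|^2\ge\mathbb E B(a\varphi(e),e)-\eta.$$
This proves (11) if $\theta=0$, so let $\theta>0$.

For every $t>0$ and every real $\tau$,
$$B(\tau,e)\ge(\tau/t-1)B(t,e).\tag{12}$$
Indeed, for $\tau\le t$ the right side is non-positive, and for $\tau>t$ convexity gives $B(\tau,e)\ge(\tau/t)B(t,e)$.

The function $B(t,\cdot)$ is $2t$-Lipschitz. By (8), its covariance with $\varphi$ is at most $4t/d$ in absolute value. Hence
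$$\mathbb E B(a\varphi(e),e)\ge(a\theta/t-1)\,\mathbb E B(t,e)-4\eta.$$
Choose $t=\frac12\min\{a\theta,\gamma\}$. The quantity $\mathbb E B(t,e)$ equals the left side of (9). So the first term on the right is at least $\frac{a\theta}{2t}\cdot\frac{t^2\theta}{4\gamma}=G/16$, which proves (11).

**Step 3: the second moment.** By (8), $\eta^2\mathbb E\|g\|^2=a^2\mathbb E\varphi^2\le a^2\theta^2+2\eta a$.

Let $q=(\eta d^2\gamma^2)^{1/3}$, so that $r=\gamma+a+q$. If $\theta\ge\gamma/r$, then $rG=a^2\theta^2\min\{r/a,r\theta/\gamma\}\ge a^2\theta^2$. Otherwise $a^2\theta^2\le\eta q^3/r^2\le\eta q$. In both cases
$$a^2\theta^2\le rG+\eta q.\tag{13}$$
Together with (11), this gives
$$\eta^2\mathbb E\|g\|^2\le16r\delta+80\eta r+\eta q+2\eta a\le16r\delta+82\eta r.\qquad\square$$

### A.3 Proof Of Theorem 2.2

Let $M=1$ and define
$$V(x)=\|x-x_*\|^2-16r\big(f_\gamma(x)-f_\gamma(x_*)\big).$$
Since $f_\gamma$ is 1-Lipschitz, $V\ge-64r^2$ and $V(x^0)\le R^2+16rR$.

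Projection onto $Q_{8r}$ does not increase $V$. To see this, let $y\notin Q_{8r}$ have projection $p$, and put $n=(y-p)/\|y-p\|$. The point $x_*+8rn$ lies in $Q_{8r}$, so $\langle n,p-x_*\rangle\ge8r$. Therefore
$$\|y-x_*\|^2-\|p-x_*\|^2\ge16r\|y-p\|\ge16r\big(f_\gamma(y)-f_\gamma(p)\big).$$

Expand $\|x^k-\eta g-x_*\|^2$, and apply Theorem 2.1 and (7). The increments of $f_\gamma$ cancel, and we obtain
$$\mathbb E V(x^{k+1})\le\mathbb E V(x^k)-2\eta\big(\mathbb E f(x^k)-f(x_*)\big)+84\eta r.$$
Summation gives
$$\frac1T\sum_{k<T}\mathbb E f(x^k)-f(x_*)\le\frac{(R+8r)^2}{2\eta T}+42r.$$
By convexity, the same bound holds at the average iterate. That point lies in $Q_{8r}$, so projecting it onto $Q$ adds at most $8r$. $\square$

### A.4 Proof Of Theorem 2.3

Normalize $M=3$ and $x^0=0$. Put $H=\eta T$, fix a unit vector $v$, and assume that $d$ is large. We prove (a) first, and write $g^k=g(x^k,e^k)$.

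**Step 1: the term $R^2/(\eta T)$.** Consider $f(x)=\kappa|\langle v,x\rangle-R|$. If $T=1$, take $\kappa=M$, and the error is $MR$. Otherwise take $\kappa=\min\{M,R/(2H)\}$. Then $\|\mathbb E x^k\|\le H\kappa\le R/2$, so the error is at least $\kappa R/2$.

This proves the theorem when $3H<R$. When $3H\ge R$, it gives the lower bound $R^2/(4H)$. It remains to find a problem with error at least $c\min\{r,R\}$, assuming $T\ge2$ and $\gamma\le R\le3H$. We take
$$f(x)=\|x\|-\tfrac12\langle v,x\rangle.$$
Here $x_*=0$ and $f(x)\ge\|x\|/2$, so it suffices to show that $\mathbb E\|\hat x\|\ge c\min\{r,H\}$.

**Step 2: the drift.** Write $b(x)=\|x\|+\gamma$. The smoothed norm is radial and convex, so
$$\mathbb E g(x,e)=\lambda(x)x-v/2,\qquad 0\le\lambda(x)\le\min\{1/\|x\|,4/\gamma\}\le5/b(x).\tag{14}$$
For the bound $4/\gamma$, note that $\lambda(x)x$ is the mean of $\frac{x+\gamma u}{\|x+\gamma u\|}-\frac u{\|u\|}$. This vector has norm at most $2\|x\|/(\gamma\|u\|)$, and $\mathbb E\|u\|^{-1}\le2$.

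**Step 3: the iterates are rarely near the origin.** We show that for each $K\ge1$ there is $c_K>0$ such that, for $d\ge d_0(K)$ and $n\le T$,
$$K\eta\sum_{k<n}\mathbb P\big(b(x^k)\le c_Kr\big)\le\mathbb E\|x^n\|+2H.\tag{15}$$

Fix $x$ and write $b=b(x)$. Let $\omega=x/\|x\|$, or any unit vector if $x=0$. Let $y_\perp$ denote the component of $y$ orthogonal to $\omega$. For every $y\neq0$,
$$\|x+y\|\ge\|x\|+\langle\omega,y\rangle+\frac{\|y_\perp\|^2}{2(\|x\|+\|y\|)}.\tag{16}$$
Taking $y=\gamma e$ gives $\varphi(e)\ge\langle\omega-v/2,e\rangle+\gamma\|e_\perp\|^2/(2b)$.

We have $\|\omega-v/2\|\ge1/2$, and a coordinate of $\sqrt d\,e$ converges in law to a standard Gaussian. So, for large $d$, the event
$$\langle\omega-v/2,e\rangle\ge\frac1{2\sqrt d},\qquad\|e_\perp\|^2\ge\frac12$$
has probability at least $1/8$. On this event, the step has length at least $\tau=\frac a4(d^{-1/2}+\gamma/b)$. Taking $y=-\eta g$ in (16) and using $\|\mathbb Eg\|\le2$, we get
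$$\mathbb E\|x-\eta g\|\ge\|x\|-2\eta+\frac{\tau^2}{32(b+\tau)}\ge\|x\|-2\eta+c\eta\min\Big\{\sqrt d,\ \frac{\eta d}b+\frac{\eta d^2\gamma^2}{b^3}\Big\}.$$

If $b\le c_Kr$ with $c_K\le1/2$, then $\gamma\le r/2$, so one of the other two terms of (4) is at least $r/4$. The last term above then exceeds $K\eta$ for small $c_K$ and large $d$. Summing over the iterations proves (15).

**Step 4: upper bounds on the fluctuations.** Put $S=\eta^2\sum_{k<T}\mathbb E\|g^k\|^2$ and $S_v=\eta^2\sum_{k<T}\mathbb E\langle v,g^k\rangle^2$. We claim that
$$\mathbb E\|x^T\|^2\le Cr(H+r),\qquad S_v\le Cr(H+r)/d.\tag{17}$$
Theorem 2.1 gives $S\le16r\,\mathbb E\|x^T\|+246Hr$, and (7) gives $\mathbb E\|x^T\|^2\le S+6\gamma H$. Hence both $S$ and $\mathbb E\|x^T\|^2$ are at most $Cr(H+r)$.

By (8), the fourth moments of $\varphi-\theta$ and $\langle v,e\rangle$ are $O(d^{-2})$. Therefore
$$\mathbb E\langle v,g\rangle^2\le2d\theta^2+C\le\tfrac2d\,\mathbb E\|g\|^2+C.$$
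Since $\eta\le r/d$, the bound on $S_v$ follows.

The last two steps use only (14), (15) and (17). Put $A=28/c_{100}$.

**Step 5: the case $r>AH$.** Suppose that $\mathbb E\|\hat x\|\le H$. We have $\hat x=-\eta\sum_{k<T}w_kg^k$ with $w_k=(T-1-k)/T$. Let $\zeta^k$ be $g^k$ minus its conditional mean, and let $Y_m=\eta\sum_{k<m}w_k\zeta^k$. This is a martingale, so $\mathbb E\|Y_m\|\le\mathbb E\|Y_T\|\le3H$.

Let $n=\lfloor T/2\rfloor\ge T/3$. For $k<n$, the numbers $1/w_k$ increase and lie in $[1,2]$. Summation by parts gives $\mathbb E\|\eta\sum_{k<m}\zeta^k\|\le9H$ for $m\le n$. Hence $\mathbb E\|x^m\|\le11H$ and $\mathbb E b(x^m)\le14H$.

By Markov's inequality, $\mathbb P(b(x^k)\le c_{100}r)\ge1/2$ for all $k<n$. But (15) with $K=100$ bounds the average of these probabilities by $39/100$. This contradiction shows that $\mathbb E\|\hat x\|>H$.

**Step 6: the case $r\le AH$.** By (17), $\mathbb E\|x^T\|\le CH$. Write $[X]=\frac1T\sum_{k<T}\mathbb E X_k$. Let $I_k$ be the indicator of $b(x^k)\le c_Kr$. By (15), we can fix an absolute constant $K$ for which $[I]\le1/16$.

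Put $z_k=\langle v,x^k\rangle$ and $\lambda_k=\lambda(x^k)$. Summing the increments of $z_k$ and of $z_k^2$, and using (14), gives
$$\frac{\mathbb E z_T}H=\frac12-[\lambda z],\qquad [z]=2[\lambda z^2]+\frac{\mathbb E z_T^2}H-\frac{S_v}H.$$

If $\mathbb E z_T\ge H/4$, then $\mathbb E z_T^2/H\ge r/(16A)$. Otherwise $[\lambda z]\ge1/4$. In that case, (14) and the inequality $y\le\frac18+2y^2$ give
$$\lambda_kz_k\le I_k+\frac18+\frac{10}{c_Kr}\lambda_kz_k^2,$$
and so $[\lambda z^2]\ge c_Kr/160$.

Finally, $S_v/H\le Cr/d$ by (17). In both cases $\mathbb E\|\hat x\|\ge[z]\ge cr$ for large $d$. This proves (a).

**Part (b).** Let $Q$ be a subspace of dimension $\lfloor d/2\rfloor$ containing $v$, with orthogonal projector $P$. The iteration is $x^{k+1}=x^k-\eta Pg^k$, and Step 1 is unchanged. Now let $r=\gamma+3\eta d^2$ and
$$f(x)=\|x-Px\|+\|Px\|-\tfrac12\langle v,x\rangle.$$
It suffices to check (14), (15) and (17) for $x\in Q$, with $Pg$ in place of $g$.

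- Formula (14) follows as before, because $\mathbb E\|Pu\|^{-2}=d/(\lfloor d/2\rfloor-2)\le4$.
- For (15), take $\omega\in Q$. With probability at least $1/4$ we have $\langle\omega-v/2,e\rangle\ge0$, $\|e-Pe\|\ge1/2$ and $\|(Pe)_\perp\|\ge1/2$. On this event $\varphi(e)\ge1/2$. So (16) gives $\mathbb E\|x-\eta Pg\|\ge\|x\|-2\eta+c\eta\min\{d,\eta d^2/b\}$, and we conclude as in Step 3.
- For (17), the bound $|\varphi|\le3$ gives $S\le3Hr$ and $S_v\le3Hr/d$. The inequality $\mathbb E\|x^T\|^2\le S+6\gamma H$ still holds.

Steps 5 and 6 now apply without change. $\square$

### A.5 Proof Of Theorem 2.4

Let $M=1$ and condition on the functions. We may assume $d\ge4$, since always $\|g^k\|\le d$. Put $\Lambda=\ln(2d\eta/\gamma)$ and write $g^k=d\varphi_ke^k$, where $|\varphi_k|\le1$.

Call step $k$ *active* if $|\varphi_k|\ge d^{-1/2}$. An active step has length at least $\eta\sqrt d\ge\gamma\sqrt d$. We will show that, with high probability, $\varphi_k^2\le C\Lambda w/d$ at a distance of $w$ steps after an active step.

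**Step 1: fixed step lengths.** Fix $j<k$ with $w=k-j\le d/4$, and condition on $e^0,\dots,e^{j-1}$. This fixes $x^j$. Put $F(z)=f_k(x^j+z)$. For $t=(t_j,\dots,t_{k-1})\in[-a,a]^w$, define
$$z(t)=\sum_{i=j}^{k-1}t_iJe^i,\qquad\Phi(t)=\frac{F(z(t)+\gamma e^k)-F(z(t))}\gamma.$$
We claim that, for fixed $t$ and $s>0$,
$$\mathbb P\Big(|\Phi(t)|>s+\frac\gamma{2\|z(t)\|}\Big)\le4\exp(-cds^2),\tag{18}$$
with the convention $\gamma/0=\infty$.

Let $z=z(t)$, $z'=z+\gamma e^k$ and $z''=\|z\|z'/\|z'\|$. For $z\ne0$,
$$\|z'-z''\|=\big|\|z'\|-\|z\|\big|\le\gamma\,\big|\langle z/\|z\|,e^k\rangle\big|+\frac{\gamma^2}{2\|z\|}.$$
Since $e^k$ is independent of $z$, the inner product exceeds $s/2$ in absolute value with probability at most $2\exp(-cds^2)$.

It remains to bound $F(z'')-F(z)$. Put $m=(z''+z)/2$ and $h=(z''-z)/2$. Then $m\perp h$ and $\|h\|\le\gamma$. The vectors $Je^j,\dots,Je^{k-1},e^k$ are independent and uniform, so the law of $(m,h)$ is invariant under orthogonal maps. Given $m$ and $\|h\|$, the vector $h$ is therefore uniform on a sphere in $m^\perp$.

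The function $h\mapsto F(m+h)-F(m-h)$ is odd and 2-Lipschitz. By (8), it exceeds $\gamma s/2$ in absolute value with probability at most $2\exp(-cds^2)$. This proves (18).

**Step 2: the actual step lengths.** Take a grid in $[-a,a]^w$ with mesh at most $\gamma/d^2$ and at most $(4d^3\eta/\gamma)^w\le\exp(3\Lambda w)$ points. Apply (18) at all grid points, with $s^2=C\Lambda w/d$. For large $C$, the total failure probability is at most $d^{-2}$.

Next, the projection of $e^j$ onto $\operatorname{span}(e^{j+1},\dots,e^{k-1})$ has expected norm at most $1/2$. By (8), the distance from $e^j$ to this span is at least $1/2$, except with probability $2\exp(-cd)\le Cd^{-2}$. When it is, $\|z(t)\|\ge|t_j|/2$ for all $t$.

Let $E_{j,k}$ be the union of these two exceptional events. Suppose that $E_{j,k}$ does not occur and that step $j$ is active. We have $\varphi_k=\Phi(t)$ for $t_i=-a\varphi_i$. The nearest grid point $t'$ satisfies $\|z(t)-z(t')\|\le\gamma/d$. Hence
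$$|\Phi(t)-\Phi(t')|\le\frac2d,\qquad\|z(t')\|\ge\frac{\gamma\sqrt d}2-\frac\gamma d\ge\frac{\gamma\sqrt d}4.$$
It follows that $|\varphi_k|\le s+2/\sqrt d+2/d$, and so
$$\varphi_k^2\le C\Lambda\,\frac{k-j}d.\tag{19}$$
For $k-j>d/4$, inequality (19) holds because $|\varphi_k|\le1$.

**Step 3: summation.** Let $E_k$ be the union of the events $E_{j,k}$ over $1\le k-j\le d/4$. Then $\mathbb P(E_k)\le C/d$.

Inactive steps contribute at most $T/d$ to $\sum_k\varphi_k^2$, and the first active step contributes at most 1. For every later active step $k$, either $E_k$ occurs, or (19) holds with $j$ the previous active step. These gaps $k-j$ sum to at most $T$. Thus
$$\sum_{k<T}\varphi_k^2\le1+\frac{C\Lambda T}d+\sum_{k<T}\mathbf 1_{E_k}.$$
Taking expectations and multiplying by $d^2$ completes the proof. $\square$

### A.6 Gaussian Directions And Noisy Values

Let $M=1$, and use the notation of Appendix A.2.

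**Gaussian directions.** Let $e$ and $u$ be independent with law $\mathcal N(0,I/d)$. Unbiasedness and (10) follow from Gaussian integration by parts, and (7) and (8) still hold. So (9), (11) and (13) are unchanged.

The only difference is that $\|e\|$ is random. Since $\mathbb E\|e\|^4\le3$ and $\mathbb E(\varphi-\theta)^4\le C/d^2$,
$$\eta^2\mathbb E\|g\|^2\le2a^2\theta^2+2a^2\,\mathbb E\big[(\varphi-\theta)^2\|e\|^2\big]\le2a^2\theta^2+C\eta a\le32r\delta+C\eta r.$$
Repeat Appendix A.3 with coefficient $32r$ in $V$ and projection onto $Q_{16r}$. The error is $O\big((R+r)^2/(\eta T)+r\big)$.

**Noisy values.** Return to spherical directions, and suppose that each value has an error of size at most $\Delta\le\gamma/(2\sqrt d)$. The estimator becomes $\tilde g=d\tilde\varphi e$, where $|\tilde\varphi-\varphi|\le2\Delta/\gamma\le d^{-1/2}$. Hence
$$\|\mathbb E\tilde g-\nabla f_\gamma(x)\|\le\frac{2\sqrt d\,\Delta}\gamma\le1,\qquad\eta^2\mathbb E\|\tilde g\|^2\le2a^2\theta^2+6\eta a.$$

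Define $\delta$ with $\tilde g$ in place of $g$. If $\theta\ge2/\sqrt d$, use $\tilde\varphi\ge\varphi-\theta/2$ in (12) and take $t=\frac14\min\{a\theta,\gamma\}$. Step 2 of Appendix A.2 then gives $\delta\ge G/64-6\eta$. If $\theta<2/\sqrt d$, the same inequality follows from $G\le4\eta$ and $\delta\ge-2\eta$. By (13),
$$\eta^2\mathbb E\|\tilde g\|^2\le128r\delta+C\eta r.$$

Repeat Appendix A.3 with coefficient $128r$ in $V$ and projection onto $Q_{64r}$. If $Q$ has diameter $D$, the error is
$$O\Big(\frac{(R+r)^2}{\eta T}+r+\frac{\sqrt d\,\Delta\,(D+r)}\gamma\Big).$$
Taking $\gamma=c\varepsilon/\sqrt d$ and $\eta=c\varepsilon/d$, and restoring $M$, gives the level $\Delta\lesssim\varepsilon^2/(dMD)$ stated in Section 4.2.
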